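# Optimally Sparse Probabilistic Circuits via Sampling and Growing

Claude

*Autonomous unpublished manuscript*

## Abstract

Large probabilistic circuits (PCs) can often lose most of their edges with little loss of likelihood, and wide sparse PCs tend to outperform narrow dense ones of equal size. We determine how far these observations hold for every PC.

First, any smooth and decomposable PC over discrete variables with $N$ units and layers of width $h$ can be compressed to $O(Nh^{1/k}/\log h)$ sum edges, for any fixed real $k>1$. Its negative log-likelihood grows by at most a factor $k$, plus an arbitrarily small constant per variable. The algorithm takes one pass and needs no data. This size is optimal up to a constant factor, even among PCs with unrelated structure and parameters.

Second, every hidden Markov model with $h$ states and $q$ symbols can be grown into one where each state has only $q$ successors. The loss is at most $\varepsilon$ per symbol on every string, and the number of transitions stays at $h^2$ up to a factor polynomial in $\log(hq)/\varepsilon$. The number $q$ of successors cannot be lowered.

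## 1 Introduction

Probabilistic circuits (PCs) [4] are generative models whose marginals can be computed exactly in time linear in the number of edges. In common architectures, such as hidden Markov models (HMMs) and hidden Chow-Liu trees (HCLTs) [12], most edges lie in fully connected sum layers. A layer of width $h$ costs $h^2$ edges, which limits how wide a PC can be.

Dang, Liu and Van den Broeck [5] found that trained PCs make little use of these edges. They removed 80–98% of the parameters at a 1% cost in log-likelihood, and obtained better models by spending the freed parameters on more units. Their experiments pose two questions: how small a PC can be at a given likelihood, and which PC is best at a given size.

Their theory bounds the loss from deleting a given set of edges, provided that its total circuit flow is below one on each sample. In an HCLT over $m$ variables, this is a $1/m$ share of all flow. The bound does not say how many edges can be removed, and it does not cover growing. We answer the first question in the worst case for all PCs, and the second for HMMs.

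For compression, we let each sum unit *sample* the edges it keeps, and we add one shared back-off unit per layer. With about $h^{1/k}$ samples per unit, the sparse distribution $p'$ satisfies
$$p'(x)\ \ge\ e^{-\varepsilon m}\,p(x)^k$$
for all complete and partial assignments $x$ at once. The number of samples is independent of the depth and of $m$, and nothing is assumed about the weights. For average likelihood on a dataset, we show that the optimal size is $\Theta(Nh^{1/k}/\log h)$. In contrast, the score-based pruning rules of [5] can need $\Omega(h)$ edges per unit for the same guarantee.

For growing, we show that an HMM can trade density for width at nearly constant size, until each state has only as many successors as there are symbols. Over a binary alphabet, two successors suffice at any accuracy. The known route to this degree of sparsity, approximation by a Markov model of high order [16], uses $h^{(\log q)/\varepsilon}$ states. Ours uses $h^2(\log(hq)/\varepsilon)^{O(1)}$.

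## 2 Probabilistic Circuits

Logarithms are natural unless a base is shown.

**Definition 1 (Probabilistic Circuit).** A PC $\mathcal C$ over $m$ variables is a rooted directed acyclic graph of input, product and sum units. Unit $n$, with children $\mathrm{ch}(n)$, computes
$$
p_n(x)=\begin{cases} f_n(x) & n \text{ is an input unit},\\ \prod_{c\in \mathrm{ch}(n)}p_c(x) & n \text{ is a product unit},\\ \sum_{c\in \mathrm{ch}(n)}\theta_{c|n}\,p_c(x) & n \text{ is a sum unit.}\end{cases}
$$
Here $f_n$ is a univariate distribution and $\theta_{\cdot|n}$ is a probability vector. The root computes $p$. The *size* of $\mathcal C$ is its number of edges. The *fan-in* of a sum unit is its number of nonzero weights.

The *scope* of a unit is the set of variables below it. All PCs here are *smooth* (the children of a sum have equal scopes) and *decomposable* (the children of a product have disjoint scopes). A partial assignment is evaluated by setting the inputs of unobserved variables to 1.

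A *parse tree* contains the root, all children of each of its product units, and one child of each of its sum units. By decomposability, it reaches each unit at most once.

**Definition 2 (Layers and Width).** A PC is *layered* if no sum unit has a sum child, every product has at least two children, and the sum units are partitioned into *layers* as follows. Units in the same layer have the same children, with zero weights allowed. Units in different layers have disjoint sets of children. The *width* $h$ is the largest number of children of a layer.

Every PC with $N$ units can be made layered, with $h\le N$ and no new units. To do so, contract unary products and nested sums, then connect each sum unit to all product and input units of its scope. We therefore take the PC being compressed to be layered, with $h\ge2$. We write $L$ for the largest number of sum units in one of its parse trees. A parse tree has $m$ inputs and fewer than $m$ products, so $L<2m$.

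An HMM with $h$ states is the PC of width $h$ that computes
$$p(x)=\sum_{z_0,\dots,z_m}\pi(z_0)\prod_{t=1}^m\theta_t(z_t\mid z_{t-1})\,f_t(x_t\mid z_t).$$
It has fan-in $d$ if every $\theta_t(\cdot\mid z)$ has at most $d$ nonzero entries. It is *homogeneous* if $\theta_t$ and $f_t$ do not depend on $t$.

## 3 Model Compression via Sampling

Let $\ell(\mathcal D,\mathcal C)$ be the mean of $-\log p(x)$ over a dataset $\mathcal D$. Following the relative criterion of [5], we measure compression as follows.

**Definition 3 (Stretch).** For discrete variables, $\mathcal C'$ has *stretch* $(k,\varepsilon)$ relative to $\mathcal C$ on $\mathcal D$ if
$$\ell(\mathcal D,\mathcal C')\le k\,\ell(\mathcal D,\mathcal C)+\varepsilon L.$$

A 1% loss corresponds to $k=1.01$.

**Pruning by scores.** The rules of [5] keep the edges with the highest scores. The score is the edge's weight, its probability of lying in a sampled parse tree, or its flow summed over the data. The *flow* $F_{n,c}(x)$ is the posterior probability, given $x$, that the parse tree contains the edge $(n,c)$. All three rules can fail when many weak edges jointly serve one purpose.

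**Proposition 1 (Failure of pruning by scores).** *Let $h=2dv$ for integers $d\ge1$ and $v\ge2$. There are an HMM with $h$ states and a dataset with $\ell=\log v+(m-1)\log2$ that have the following property. If any of the three rules keeps an average of $d$ edges per non-root sum unit, the result has $\ell\ge\frac{m-1}{2}\log v$. This remains true after adding one shared sum unit per layer and re-estimating all sum weights.*

See Appendix B.1. For long sequences, constant stretch therefore forces $d=\Omega(h)$ under these rules.

**Pruning by sampling.** Our operation $\mathsf{Sparsify}(\mathcal C,d,\lambda)$ gives each layer a *hub*, which is a new sum unit that averages the layer's children uniformly. Each original sum unit $n$ draws $c_1,\dots,c_d$ independently from $\theta_{\cdot|n}$. It puts weight $(1-\lambda)/d$ on each draw and weight $\lambda$ on the hub. Its effective weights are
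$$w_{c|n}=(1-\lambda)\frac{|\{j:c_j=c\}|}{d}+\frac{\lambda}{|\mathrm{ch}(n)|}.\tag{1}$$
Each weight matrix thus becomes sparse plus rank one. Products and inputs are unchanged. The result is a smooth, decomposable, normalized PC $p'$ with at most $(d+2)N$ sum edges.

The samples and the hub cover each other's failures. If no child has a value far above $p_n(x)$, the samples estimate $p_n(x)$ well. If some child has value at least $(h/\lambda)^{1/k}p_n(x)$, the samples may miss it. But then the $k$-th power of its value, multiplied by the hub weight $\lambda/h$, is already at least $p_n(x)^k$.

## 4 Tight Bounds on the Loss of Likelihood

The loss is governed by a quantity that one pass of circuit flows computes.

**Definition 4 (Rate).** For $p(x)>0$, the *rate* of $x$ is
$$I(x)=\sum_{(n,c)}F_{n,c}(x)\log\frac{p_c(x)}{p_n(x)},$$
where the sum is over sum edges with positive flow.

Appendix B.2 shows that $I(x)$ is the KL divergence of the posterior over parse trees from the prior. For discrete variables, $I(x)\le-\log p(x)$. The next theorem also holds for continuous variables.

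**Theorem 1 (Log-likelihood drop of sampling).** *Let $\mathcal C$ have width $h$, and let $p(x)>0$.*

*(a) For all real $k\ge1$, all $\lambda\in(0,1)$ and all $d\ge1$,*
$$\mathbb E\log\frac{p(x)}{p'(x)}\ \le\ (k-1)\,I(x)+L\left(\frac{k(h/\lambda)^{1/k}}{d}+\log\frac1{1-\lambda}\right).$$

*(b) Fix $k>1$ and $\varepsilon\in(0,1]$. For $h\ge h_0(k,\varepsilon)$, the choice*
$$\lambda=\frac\varepsilon4,\qquad d=\left\lceil\frac{32k^3\,(4h/\varepsilon)^{1/k}}{(k-1)\,\varepsilon\log h}\right\rceil$$
*gives $\mathbb E\log\frac{p(x)}{p'(x)}\le(k-1)I(x)+\varepsilon L$.*

The proof is in Appendix B.2. Averaging (b) over any discrete dataset shows that some outcome has stretch $(k,\varepsilon)$ with $O_{k,\varepsilon}(Nh^{1/k}/\log h)$ sum edges. Part (a) shows that any fixed compression ratio $h/d$ is achieved with $k=1+O(1/\log h)$, for fixed $\varepsilon$. So the guarantee for removing, say, 99% of the edges improves as the PC gets wider.

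With slightly more samples, a single draw serves every query.

**Theorem 2 (One sparse PC for all inputs).** *Let each variable take at most $q\ge2$ values. Let $k\ge1$, $\varepsilon\in(0,1]$ and $\lambda=\varepsilon/7$.*

*(a) For some $d=O\big(k^2\varepsilon^{-2}(h/\varepsilon)^{1/k}\log q\big)$, with probability at least $1-2^{-m}$, every complete or partial assignment satisfies $p'(x)\ge e^{-\varepsilon m}p(x)^k$.*

*(b) For a homogeneous HMM, apply (1) once to the shared transition matrix and keep $\pi$ and $f$. For some $d=O\big(k^3\varepsilon^{-3}(h/\varepsilon)^{1/k}\log h\log q\big)$, with probability at least $1-1/h$, every string of every length satisfies $p'(x)\ge e^{-\varepsilon|x|}p(x)^k$.*

The proof is in Appendix B.3. We next show that using the data, retraining or changing the structure cannot improve on Theorem 1(b) by more than a constant factor.

**Theorem 3 (Optimality).** *Fix $k\ge1$ and $\varepsilon\in(0,1]$. Let $h$ be a sufficiently large power of two, and let $T$ be an integer with $\log h\le T\le h$. There are a PC $\mathcal C$ over binary variables and a dataset $\mathcal D$ such that:*

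1. *$\mathcal C$ has width $h$, $N=\Theta(Th)$ units and $O(N\log h)$ product edges.*
2. *Every PC with stretch $(k,\varepsilon)$ relative to $\mathcal C$ on $\mathcal D$ has size $\Omega(Nh^{1/k}/\log h)$.*

The proof is in Appendix B.4. The competing PC need not be layered, so the bound covers nonnegative low-rank, butterfly and Monarch [19] factorizations. The product edges of $\mathcal C$ are of lower order, so the upper and lower bounds match for every $k>1$.

## 5 Trading Density for Width

Theorem 3 shows that a polynomial reduction in size can force a loss of likelihood. We now keep the size essentially fixed and ask whether dense layers are needed at all.

**Growing.** The growing operation of [5] doubles every unit and connects all copies. Their learner alternates it with pruning 75% of the edges. At constant size, each round roughly doubles the width and halves the fan-in.

It is not evident that this preserves expressiveness. A dense HMM can make $\log h$ nats of hidden choices in a single step, while an HMM of fan-in $d$ can make only $\log d$. Expanding each sum into a binary tree would avoid the issue, but it needs $\log_2h$ sum layers per variable. The following theorem keeps one layer per variable.

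**Theorem 4 (Growing replaces density).** *Let $p$ be an HMM with $h$ states and $q\ge2$ symbols. Let $\varepsilon\in(0,1]$, $\Lambda=\log(hq)/\varepsilon$ and $q\le d\le h$. There is an HMM $p'$ with fan-in $d$ and $O(\Lambda^{15}h^2/d)$ states such that*
$$p'(x)\ge e^{-\varepsilon m}p(x)\qquad\text{for every }x.$$
*If $p$ is homogeneous, then at a further factor $O(\Lambda^2)$ in the number of states, $p'$ can be made homogeneous and valid for all lengths.*

The proof is in Appendix B.5. We have not optimized the exponent 15. Taking $\varepsilon=\delta/m$ gives $\mathrm{KL}(p\|p')\le\delta$ and total variation distance at most $\delta$, still with fan-in $q$ and polynomially many states.

**Growing and sampling together.** The construction makes $K$ copies of every state, with $Kd$ about $h$, and lets each copy sample $d$ successors. The forward pass of the new HMM then behaves like a particle filter whose random choices were fixed in advance. Each step splits every particle $d\ge q$ ways. After a mild smoothing, $j$ observations can shrink the total mass by a factor of little more than $q^j$. Hence no particle becomes heavy, and there are always enough particles to reproduce a dense transition.

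**Limits of the exchange.** The fan-in in Theorem 4 is optimal, the exchange does not work in reverse, and the chain structure matters.

**Proposition 2.**

*(a) For every $q\ge2$ there are a constant $\delta_q>0$ and, for every $m$, an HMM with $q^2$ states and $q$ symbols with the following property. Any HMM of fan-in $q-1$ within total variation distance $\delta_q$ of it has $\Omega_q\big((q/(q-1))^m\big)$ states.*

*(b) Let $h$ be a power of two and $m$ a multiple of $2\log_2h$. Some binary HMM with $h^2$ states and fan-in 1 has entropy $2\log_2h$ bits, while every HMM with $h$ states has cross-entropy at least $m/2$ bits against it.*

*(c) Let $T$ and $h$ be powers of two. Some PC $p$ of width $h$ over $2T\log_2h$ bits splits scopes along a balanced binary tree and has the following property. Every PC $p'$ with the same splits, alternating sums and products, and fan-in $d$ has $\mathrm{KL}(p\|p')\ge T\log(h/d^2)$, whatever its width.*

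The proof is in Appendix B.6. Thus, at equal size up to the factors in Theorem 4, HMMs of fan-in $q$ are never more than $\varepsilon$ per symbol worse than dense HMMs, and they are sometimes much better.

## 6 Related Work

PCs have been pruned by weights [18] and by flows [5]. Zhang et al. [19] use Monarch layers and observe that the gap between sparse and dense layers shrinks with width. Theorem 1 proves a bound of this kind for sparse-plus-rank-one layers. Shao and Liu [14] use entropies of flows to measure how latent states are used. Leland and Choi [10] prove hardness results and separations for approximation by PCs. None of these works guarantees a compression rate.

Sparsifying a convex combination by sampling is Maurey's method [13]. Li and Barron [11] give KL bounds for a single mixture, with constants that depend on density ratios. The principle that about $e^{I}$ samples are needed to convey $I$ nats appears in channel resolvability [7] and importance sampling [3], and the term "rate" follows [1]. Our hub resembles back-off in language models [9, 17]. The new step is an inequality between $k$-th powers that needs no bound on density ratios and composes through a circuit with shared units. The resulting trade-off recalls graph spanners [2], from which we borrow the word "stretch".

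For HMMs, Sharan et al. [16] show that a window of $(\log h)/\varepsilon$ symbols gives average KL error $\varepsilon$. This yields fan-in $q$ with a number of states exponential in $1/\varepsilon$. Our block arguments use the same underlying fact, that forgetting the state costs at most $\log h$. Random regular transition graphs, as in Theorem 3, were used for a different lower bound in [15]. The analysis of Theorem 4 is inspired by particle filters [6].

## 7 Conclusions

We determined the worst-case trade-off between the size of a PC and its relative loss of likelihood, and showed that sampling with one hub per layer attains it. We also showed that growing lets HMMs dispense with dense transitions at nearly the same size. The results are asymptotic: their constants do not explain the compression measured in [5] at widths up to 128. Theorem 4 concerns representation, and whether expectation-maximization finds such sparse models remains open.

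## A Pseudocode

**Algorithm 1:** $\mathsf{Sparsify}(\mathcal C,d,\lambda)$.

1. For each layer, add a hub with uniform weights on the layer's children.
2. For each original sum unit $n$, independently draw $c_1,\dots,c_d$ from $\theta_{\cdot|n}$.
3. Replace the edges of $n$ by an edge of weight $(1-\lambda)/d$ to each $c_j$ and an edge of weight $\lambda$ to its hub.

**Algorithm 2:** $\mathsf{GrowAndSample}(p,d,B,K)$, for an HMM $p$ and $K=2^r$.

1. *Smooth.* Add an absorbing state $\star$ with uniform emissions and $\pi(\star)=0$. Put $\bar h=h+1$, $\eta=1/B$ and
$$\bar\theta_t(z'\mid z)=(1-2\eta)\,\theta_t(z'\mid z)+\eta/\bar h+\eta\,\mathbf 1[z'=\star].$$
2. *Grow.* Use the states $(z,u)$ with $u\in\mathbb Z_K$, and initial probabilities $\pi(z)/K$.
3. Divide the positions into alternating phases: $B$ tracking steps, then $r$ shift steps, and so on.
4. *Tracking step $t$.* Each $(z,u)$ independently draws $d$ successors $(z',u')$, with $z'\sim\bar\theta_t(\cdot\mid z)$ and $u'$ uniform. Each draw gets weight $1/d$. State $(z',u')$ emits from $f_t(\cdot\mid z')$.
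5. *Shift step.* State $(z,u)$ moves to $(z,2u)$ or $(z,2u+1)$ with probability $1/2$ each. Emissions are uniform.

## B Proofs

We use the following Chernoff bound. If $S$ is a sum of independent variables in $[0,b]$, then $\Pr[S<(1-\eta)\mathbb ES]\le\exp(-\eta^2\,\mathbb ES/(2b))$.

### B.1 Pruning by Scores

*Proof of Proposition 1.* The states are the pairs $(g,i)\in\mathbb Z_v\times\mathbb Z_{2d}$, and $(g,i)$ emits $g$. It moves to each of $(g,i+1),\dots,(g,i+d)$ with probability $1/(2d)$, and to each state $(g+1,i')$ with probability $1/(4d)$. The matrix is doubly stochastic, and we start from the uniform distribution.

The output is uniform on $v2^{m-1}$ strings, which form the dataset. The mean flow of an edge therefore equals its prior probability of being used, which is its weight divided by $h$. So all three rules keep exactly the edges that preserve $g$.

After pruning, $g$ can change only through the shared unit. Let $\nu_t(g)$ be the total weight that this unit gives to the states $(g,\cdot)$ at step $t$. For any choice of sum weights,
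$$p'(x)\le\prod_{t\ge2:\ x_t\ne x_{t-1}}\nu_t(x_t).$$
A change has probability $1/2$, and $x_t$ is uniform given a change. Each step thus contributes at least $\frac12\log v$ to $\ell$. ∎

### B.2 Sampling Edges for One Example

For a nonnegative random variable $Y$ with finitely many values, define
$$M_\beta(Y)=(\mathbb E\,Y^{-\beta})^{-1/\beta}\quad(\beta>0),\qquad M_0(Y)=\exp\mathbb E\log Y.$$
Both are 0 if $Y$ vanishes with positive probability. These means are monotone, homogeneous, and multiplicative on independent variables. They can be computed by conditioning, as $M_\beta(Y)=M_\beta(M_\beta(Y\mid Z))$, and Jensen's inequality gives $M_0\ge M_\beta$. Finally, the reverse Minkowski inequality [8, Chapter II] states that
$$M_\beta(Y+Z)\ge M_\beta(Y)+M_\beta(Z),\tag{2}$$
with no independence assumption.

Fix $x$. Let $P_n$ be the value of unit $n$ in the original PC when every input value $f$ is replaced by $f^{1/k}$. Let $P$ be this value at the root.

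**Lemma 1 (Composition).** *Let $\beta\ge0$ and $0<\gamma\le1$. Suppose that for every sum unit $n$ and every fixed vector $g\ge0$,*
$$M_\beta\Big(\sum_c w_{c|n}\,g_c^k\Big)\ge\gamma\Big(\sum_c\theta_{c|n}\,g_c\Big)^k.\tag{3}$$
*Then $M_\beta(p'(x))\ge\gamma^LP^k$.*

*Proof.* Let $L_n$ be the largest number of sum units in a parse tree rooted at $n$. We prove $M_\beta(p'_n(x))\ge\gamma^{L_n}P_n^k$ by induction. Input units give equality.

The children of a product unit have disjoint scopes, hence disjoint sets of descendants. Their values are therefore independent, and the bounds multiply.

At a sum unit, the weights $w_{\cdot|n}$ are independent of the children's values. By (2) and the induction hypothesis,
$$M_\beta\big(p'_n(x)\mid w_{\cdot|n}\big)\ge\sum_cw_{c|n}\,M_\beta(p'_c(x))\ge\gamma^{L_n-1}\sum_cw_{c|n}P_c^k.$$
Apply $M_\beta$ to both sides and use (3) with $g_c=P_c$. ∎

To verify (3), we may scale $g$ so that $\sum_c\theta_{c|n}g_c=1$, since the case of a zero sum is trivial. Write
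$$W=\sum_cw_{c|n}g_c^k,\qquad Y=\frac1d\sum_{j=1}^dg_{c_j},\qquad g_*=\max_cg_c\ge1,\qquad R=(h/\lambda)^{1/k}.$$
Jensen's inequality for the sampled edges, and the largest term of the hub, give respectively
$$W\ge(1-\lambda)Y^k,\qquad W\ge(g_*/R)^k.\tag{4}$$

**Lemma 2 (One sum unit).** *For every integer $s\ge1$, (3) holds with $\beta=s/k$ and $\gamma=(1-\lambda)(1+sR/d)^{-k}$.*

*Proof.* A maximum is at least a weighted average, so (4) gives
$$\Big(\frac{W}{1-\lambda}\Big)^{1/k}\ge\max\Big\{Y,\frac{g_*}{R}\Big\}\ge\frac{Y+sg_*/d}{1+sR/d}.$$
It remains to show that $\mathbb E(Y+sg_*/d)^{-s}\le1$.

The variables $\xi_j=g_{c_j}/g_*$ are independent, lie in $[0,1]$, and have mean $a=1/g_*$. The function $(s+\sum_j\xi_j)^{-s}$ is convex in each of them. Replacing them one at a time by Bernoulli variables of mean $a$ can only raise its expectation. For $S\sim\mathrm{Bin}(d,a)$,
$$\mathbb E(S+s)^{-s}\le\mathbb E\frac{S!}{(S+s)!}=\frac{d!}{(d+s)!\,a^s}\sum_{i=0}^d\binom{d+s}{i+s}a^{i+s}(1-a)^{d-i}\le(da)^{-s}.$$
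Since $Y+sg_*/d=(s+\sum_j\xi_j)/(da)$, the claim follows. ∎

**Lemma 3 (Saving a logarithm).** *With the parameters of Theorem 1(b) and $h$ large enough, (3) holds with $\beta=0$ and $\gamma=e^{-\varepsilon}$.*

*Proof.* Put $\eta=\varepsilon/(8k)$ and $b=d^{(k+1)/(2k)}$. Note that $\log d=(1/k-o(1))\log h$. Call a child *heavy* if $g_c>b$, and let $\tau=\sum_{c\text{ heavy}}\theta_{c|n}g_c$.

*Case 1: $\tau\le\eta$.* Discard the heavy terms of $Y$. What remains has mean at least $1-\eta$, so the Chernoff bound gives
$$\Pr[Y<(1-\eta)^2]\le\zeta:=\exp\big(-\eta^2(1-\eta)d/(2b)\big).$$
By (4), $W\ge\lambda/h$ always. Hence
$$\mathbb E\log W\ge\log(1-\lambda)+2k\log(1-\eta)-\zeta\log(h/\lambda).$$
The first two terms are each at least $-\varepsilon/3$. So is the third for large $h$, because $d/b$ grows polynomially in $h$.

*Case 2: $\tau>\eta$.* The heavy children have total weight at least $\eta/g_*$. With $u=\eta d/g_*$, one of them is drawn with probability at least $1-e^{-u}$. In that event, for large $h$,
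$$\log W\ge\log\frac{(1-\lambda)b^k}{d}=\log\big((1-\lambda)d^{(k-1)/2}\big)\ge\Gamma:=\frac{(k-1)\log h}{4k}.$$
The choice of $d$ gives $kR/(\eta d)\le\Gamma$. So in every outcome, (4) yields
$$\log W\ge-k\log(R/g_*)\ge-kR/g_*\ge-u\Gamma.$$
Therefore $\mathbb E\log W\ge(1-e^{-u}-ue^{-u})\,\Gamma\ge0$. ∎

*Proof of Theorem 1.* For a parse tree $\mathcal T$, let $\theta_{\mathcal T}$ be the product of its weights and $f_{\mathcal T}$ the product of its input values. Its posterior probability is $\rho(\mathcal T)=\theta_{\mathcal T}f_{\mathcal T}/p(x)$.

When $\rho(\mathcal T)>0$, the product of $p_c(x)/p_n(x)$ over the sum edges of $\mathcal T$ telescopes to $f_{\mathcal T}/p(x)$. Hence
$$I(x)=\mathbb E_\rho\log f_{\mathcal T}-\log p(x)=\mathrm{KL}(\rho\,\|\,\theta).$$
For discrete variables $f_{\mathcal T}\le1$, so $I(x)\le-\log p(x)$.

Next, $P=\sum_{\mathcal T}\theta_{\mathcal T}f_{\mathcal T}^{1/k}=p(x)\,\mathbb E_\rho f_{\mathcal T}^{1/k-1}$. By Jensen's inequality,
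$$k\log P\ge k\log p(x)-(k-1)\,\mathbb E_\rho\log f_{\mathcal T}=\log p(x)-(k-1)I(x).$$
Lemma 1 and $M_0\ge M_\beta$ give $\mathbb E\log p'(x)\ge L\log\gamma+k\log P$. Part (a) now follows from Lemma 2 with $s=1$, and part (b) from Lemma 3. ∎

### B.3 Sampling Edges for All Inputs

*Proof of Theorem 2.* Given an integer $s$, take $d=\lceil6ksR/\varepsilon\rceil$. With $\lambda=\varepsilon/7$, Lemma 2 holds with $\gamma\ge e^{-\varepsilon/3}$. For $A>0$, Markov's inequality applied to $Z^{-s/k}$ shows that
$$M_{s/k}(Z)\ge A\quad\Longrightarrow\quad\Pr[Z<e^{-a}A]\le e^{-as/k}.\tag{5}$$

(a) Input values lie in $[0,1]$, also for partial assignments, so $P\ge p(x)$. Since $L<2m$, Lemma 1 gives $M_{s/k}(p'(x))\ge e^{-2\varepsilon m/3}p(x)^k$. Take $s=\lceil3k\log(2q+2)/\varepsilon\rceil$ and $a=\varepsilon m/3$ in (5). Each assignment fails with probability at most $(2q+2)^{-m}$, and there are at most $(q+1)^m$ assignments.

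(b) The same weights now occur at every position, so Lemma 1 does not apply. Put
$$B=\lceil3k\log h/\varepsilon\rceil,\qquad s=\big\lceil(3k/\varepsilon)\log\big(h^2(h+1)q^{B+1}\big)\big\rceil.$$
Let $V$ be a single state or the set of all states. Let $p_{z,V}(y)$ be the probability that the original HMM, started at $z$, emits the word $y$ and ends in $V$.

For $1\le|y|\le B$, the vector $g_c=f(y_1\mid c)\,p_{c,V}(y_2\cdots y_{|y|})$ is not random. There are at most $h(h+1)q^{B+1}$ triples $(z,V,y)$. By Lemma 2 and (5) with $a=\varepsilon/3$, with probability at least $1-1/h$ all of them satisfy
$$\sum_cw_{c|z}\,g_c^k\ge e^{-2\varepsilon/3}\,p_{z,V}(y)^k.$$
Since $f\ge f^k$, induction on $|y|$ gives $p'_{z,V}(y)\ge e^{-2\varepsilon|y|/3}p_{z,V}(y)^k$ for all $|y|\le B$.

Cut an arbitrary string $x$ into blocks of length $B$, the last possibly shorter. There are at most $|x|/B$ interior boundaries. For each $z_0$, some choice of states at these boundaries carries at least an $h^{-|x|/B}$ share of $p(x\mid z_0)$. Multiplying the block bounds along this choice gives
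$$p'(x\mid z_0)\ge e^{-2\varepsilon|x|/3}\,h^{-k|x|/B}\,p(x\mid z_0)^k\ge e^{-\varepsilon|x|}p(x\mid z_0)^k.$$
Average over $z_0\sim\pi$ and apply Jensen's inequality. ∎

### B.4 The Lower Bound

*Proof of Theorem 3.* Put $D=\lfloor(he^{-k-4})^{1/k}\rfloor$. Let $G=(G_{t,j})_{t\le T,\,j\le D}$ be a family of permutations of $[h]$. Draw $Y_0\in[h]$ and $J_1,\dots,J_T\in[D]$ independently and uniformly, and set $Y_t=G_{t,J_t}(Y_{t-1})$. Write each $Y_t$ with $\log_2h$ bits, and let $p_G$ be the law of $Y=(Y_0,\dots,Y_T)$.

The PC for $p_G$ has one product unit for each pair $(t,a)$. This unit multiplies the bit indicators of $Y_t=a$ and, if $t<T$, a sum unit that chooses $Y_{t+1}$. The PC has the properties in item 1, and $L=T+1$. The dataset lists the outcomes of all $hD^T$ choices of $(Y_0,J)$, with multiplicity. Thus $\ell(\mathcal D,\mathcal C)\le\log h+T\log D$.

Suppose that for every $G$ some PC of size at most $s$ has stretch $(k,\varepsilon)$. Such a PC contains all $m$ variables, so $s\ge m-1$.

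*Rounding the weights.* Replace each input unit by a sum of two indicators. The size is now at most $\sigma=3s+2$. Replace each weight $\theta$ by the integer $\lceil\sigma\theta\rceil$, and renormalize. The weights of a sum unit $n$ shrink by a factor of at most $1+|\mathrm{ch}(n)|/\sigma$. A parse tree uses each unit at most once, so every probability shrinks by a factor of at most $e$.

The rounded PCs belong to a family $\mathcal F$ that does not depend on $G$ and has $\log|\mathcal F|=O(s\log s)$. For each $G$, fix one such PC $Q=Q(G)$. It satisfies
$$\mathbb E_{Y\sim p_G}[-\log Q(Y)]\le k(\log h+T\log D)+\varepsilon(T+1)+1.\tag{6}$$

*Counting information.* Now let the permutations be independent and uniform, and write $H$ for entropy. For fixed $G$ and $J_{<t}$, the map $Y_0\mapsto Y_{t-1}$ is a bijection. So $(Y_{t-1},J_{\le t})$ is uniform and independent of $G$. Together with $G_{<t}$, it determines $Y_{<t}$. Therefore
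$$
\begin{aligned}
H(Y_t\mid Y_{<t},Q)&\ge H(Y_t\mid Y_{t-1},J_{\le t},G_{<t},Q)\\
&=\frac1{hD}\sum_{a,j}H\big(G_{t,j}(a)\mid G_{<t},Q\big)\ \ge\ \frac{H(G_t\mid G_{<t},Q)}{hD}.
\end{aligned}
$$
Sum over $t$, and use $H(G\mid Q)\ge TD\log h!-\log|\mathcal F|$ and $\log h!\ge h(\log h-1)$. This gives
$$\mathbb E[-\log Q(Y)]\ge H(Y\mid Q)\ge\log h+T(\log h-1)-\frac{\log|\mathcal F|}{hD}.$$
Compare this with (6). Since $\log h\le T$ and $\varepsilon\le1$,
$$\frac{\log|\mathcal F|}{hD}\ge T(\log h-k\log D-k-3)\ge T.$$
Hence $s\log s=\Omega(ThD)$. As $ThD\le h^3$, we obtain $s=\Omega(ThD/\log h)$. So some $G$ requires size $\Omega(Nh^{1/k}/\log h)$. ∎

### B.5 Growing and Sampling

We run Algorithm 2 with $B=\lceil C\Lambda^2\rceil$, where $C\ge10$ is a large absolute constant. Let $K=2^r$ be the least power of two with
$$Kd\ge256\,B^6\,\bar h\,\log(2\bar h^2q^B).\tag{7}$$
Then $K=O(\Lambda^{15}h/d)$ and $r=O(\log(Bhq))$. Recall that $\eta=1/B$, so $(1-\eta)^B\ge1/4$.

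**Lemma 4 (Tracking).** *With probability at least $1/2$, the edges of a tracking phase have the following property for all states $z_0,z$ and all words $y$ that fit in the phase. Started at a uniform copy of $z_0$, the sparse HMM emits $y$ and ends in a copy of $z$ with probability at least $(1-\eta)^{2|y|}$ times the corresponding probability under $\bar\theta$.*

*Proof.* Number the steps from the start of the phase, and fix $z_0$ and $y$. Let $A_t(z)$ be the probability under $\bar\theta$ of emitting $y_1\cdots y_t$ from $z_0$ and ending in $z$. Put $|A_t|=\sum_zA_t(z)$. From any state, the smoothed HMM can move to $\star$ and stay there. Hence
$$|A_t|\ge\frac\eta4\,q^{-(t-i)}\,|A_i|\qquad(0\le i\le t\le B).\tag{8}$$

We construct nonnegative vectors $\alpha_t$, bounded entrywise by the forward probabilities of the sparse HMM, such that
$$\sum_u\alpha_t(z,u)=(1-\eta)^{2t}A_t(z),\qquad a_t:=\max_{z,u}\alpha_t(z,u)\le\frac1{\eta K}\sum_{i=0}^tq^{-(t-i)}|A_i|.\tag{9}$$
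The vector $\alpha_t$ depends only on $z_0$, on $y_1\cdots y_t$, and on the edges of the first $t$ steps. Start with $\alpha_0(z,u)=\mathbf 1[z=z_0]/K$.

Suppose that (9) holds at some $t<B$. Define
$$\mu(z')=\sum_{z,u}\alpha_t(z,u)\,\bar\theta_{t+1}(z'\mid z).$$
By (8), (9) and $\bar\theta\ge\eta/\bar h$,
$$a_t\le\frac{4B^3|A_t|}{K},\qquad\mu(z')\ge\frac{|A_t|}{16B\bar h}.\tag{10}$$

Reveal the edges of step $t+1$ one at a time. They are independent of $\alpha_t$. An edge leaving $(z,u)$ carries mass $\alpha_t(z,u)/d$. Call a copy $(z',u')$ *full* once it has accepted mass at least $\mu(z')/(\eta K)$. A copy accepts the mass of an incoming edge exactly when it is not yet full.

Fix $z'$. Give an edge the indicator 1 if a copy of $z'$ accepts it, or if at least $\eta K$ copies of $z'$ were already full. Given the earlier edges, an edge leaving a copy of $z$ has indicator 1 with probability at least $(1-\eta)\bar\theta_{t+1}(z'\mid z)$. The indicators therefore stochastically dominate independent Bernoulli variables with these means. By the Chernoff bound and (10), their mass-weighted sum is at least $(1-\eta)^2\mu(z')$, except with probability
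$$\exp\Big(-\frac{\eta^2(1-\eta)\,\mu(z')\,d}{2a_t}\Big)\le\exp\Big(-\frac{Kd}{256B^6\bar h}\Big).\tag{11}$$
If $\eta K$ copies of $z'$ ever become full, they have accepted mass at least $\mu(z')$. Otherwise the accepted mass equals the weighted sum. Outside the exceptional event, the copies of $z'$ thus accept at least $(1-\eta)^2\mu(z')$.

Suppose that no $z'$ is exceptional. For each $z'$, scale the accepted masses down to total exactly $(1-\eta)^2\mu(z')$, and multiply them by $f_{t+1}(y_{t+1}\mid z')$. This defines $\alpha_{t+1}$ and gives the first part of (9).

Each copy accepted at most $\mu(z')/(\eta K)+a_t/d$. We also have $\mu(z')f_{t+1}(y_{t+1}\mid z')\le|A_{t+1}|$, $f_{t+1}\le1$ and $d\ge q$. Therefore
$$a_{t+1}\le\frac{|A_{t+1}|}{\eta K}+\frac{a_t}{q},$$
which gives the second part of (9).

There are at most $\bar h^2q^B$ choices of $z_0$, $z'$ and a prefix of length below $B$. By (7) and (11), the construction fails somewhere with probability at most $1/2$. ∎

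*Proof of Theorem 4.* In each tracking phase, fix edges that satisfy Lemma 4. The resulting HMM has $\bar hK$ states and fan-in $d$.

Let $p^\circ$ be the HMM with $\bar h$ states that follows $\bar\theta$ in tracking phases, and keeps its state while emitting uniform symbols in shift phases. In the sparse HMM, $r$ shift steps preserve $z$ and make $u$ exactly uniform. So every tracking phase begins with a forward vector that is constant across the copies of each state. By linearity and Lemma 4,
$$p'(x)\ge(1-\eta)^{2m}p^\circ(x).$$

To compare $p^\circ$ with $p$, expand both as sums over $z_0$ and the states at tracking positions, and drop the terms of $p^\circ$ that use $\star$. Consider a shift phase together with the transition that follows it, if there is one. It contributes a factor of at most 1 to a term of $p$, and at least $q^{-r}\eta/\bar h$ to the same term of $p^\circ$. Every other transition satisfies $\bar\theta\ge(1-2\eta)\theta$, and the remaining emissions agree.

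At most $m/B$ shift phases begin. Also $(1-\eta)^2(1-2\eta)\ge e^{-5\eta}$, because $\eta\le1/10$. Hence, whenever $p(x)>0$,
$$\log\frac{p(x)}{p'(x)}\le\frac mB\big(5+\log(B\bar h)+r\log q\big).$$
The bracket is $O(\log q\cdot\log(Bhq))=O(\varepsilon\Lambda(\Lambda+\log C))$. For large $C$, the right side is therefore at most $\varepsilon m$.

If $p$ is homogeneous, use the same edges in every tracking phase. The parameters then have period $B+r=O(\Lambda^2)$. Recording the position modulo $B+r$ in the state makes the HMM homogeneous without changing its fan-in. ∎

### B.6 Limits of Growing

*Proof of Proposition 2.* (a) Let $p$ be uniform on $S=\{x\in\mathbb Z_q^m:\sum_ix_i=0\}$. An HMM generates it by storing the current symbol and the partial sum. Put $c=1-\cos(2\pi/q)$, $\kappa=4^{-q/c}$ and $\delta_q=\kappa/4\le1/8$.

An HMM $p'$ with $U$ states and fan-in $q-1$ is a mixture of at most $U(q-1)^m$ product distributions, one for each hidden path. Suppose that it is within distance $\delta_q$ of $p$. By Markov's inequality, the components that give $S$ mass at least $3/4$ have total weight at least $1/2$.

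Let $X$ and $X'$ be independent samples from such a component. Put $u_i=\Pr[X_i\ne X'_i]\le1-1/q$ and $\omega=e^{2\pi\sqrt{-1}/q}$. Then
$$\tfrac14\le\big|\mathbb E\,\omega^{\sum_iX_i}\big|^2=\prod_i\mathbb E\cos\frac{2\pi(X_i-X'_i)}{q}\le e^{-c\sum_iu_i}.$$
So the mode of the component has probability at least $\prod_i(1-u_i)\ge e^{-q\sum_iu_i}\ge\kappa$.

The set $A$ of these modes has $p'(A)\ge\kappa/2$, and hence $p(A)\ge\kappa/4$. On the other hand, $p(A)\le U(q-1)^mq^{1-m}$. This gives the bound on $U$.

(b) Choose a uniform word $y$ of $2\log_2h$ bits and repeat it. An HMM that rotates the word has $h^2$ states and fan-in 1.

For any HMM $p'$ with $h$ states, let $\varphi_i(y)$ be the probability of emitting $y$ in block $i$, maximized over the state preceding the block. Then $p'(yy\cdots y)\le\prod_i\varphi_i(y)$ and $\sum_y\varphi_i(y)\le h$. Jensen's inequality gives $\mathbb E[-\log_2\varphi_i(y)]\ge\log_2h$, which is half a bit per symbol.

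(c) Place $2T$ blocks of $\log_2h$ bits at the leaves of a complete binary tree. Let sibling blocks be equal, and let the $T$ pairs be independent and uniform. One sum unit with $h$ children represents each pair. The distribution is uniform on a set $S$ of size $h^T$.

A competing PC makes one choice among at most $d$ children at each of the $2T-1$ internal nodes of this tree. So it is a mixture of at most $d^{2T}$ distributions $g$ that factorize over the blocks.

The Cauchy–Schwarz inequality, applied to each sibling pair, gives $\sum_{x\in S}\sqrt{g(x)}\le1$. By subadditivity of the square root and Cauchy–Schwarz on the mixture weights, $\sum_{x\in S}\sqrt{p'(x)}\le d^T$. Therefore
$$\mathbb E_p[-\log p']\ge-2\log\mathbb E_p\sqrt{p'}\ge2T\log(h/d).$$
Subtracting the entropy $T\log h$ proves the claim. ∎
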